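# Sufficient Dimension Reduction for Compositional Data over All Amalgamations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Amalgamation reduces a composition with $d$ parts to $m$ group totals and needs no treatment of zeros. Finding an amalgamation that keeps all information about a response is a search over exponentially many partitions. For Gaussian covariates, the analogous search appears to require $d^{c}$ samples, where $c$ can be arbitrarily large depending on the link function. We show that this dependence on the link disappears for compositions in which a few parts can dominate a sample. For every continuous link and every linear reduction to $m$ parts, a polynomial-time algorithm finds an asymptotically sufficient reduction from $n\gg d^{m/2}$ samples. For sparse overdispersed compositions, it recovers a sufficient partition exactly. With two or three groups, it does so at the information-theoretic threshold, including the leading constant. With $m\ge4$ groups, $n\gg d^{(m-1)/2}$ samples suffice, and a low-degree lower bound matches this exponent. The link and the distribution of the composition are unknown, and the parts may be dependent.

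## 1. Introduction

A composition with $d$ parts is a point of the simplex
$$\Delta^{d-1}=\Big\{x\in\mathbb R^d : x_j\ge0,\ \sum_j x_j=1\Big\}.$$
In microbiome studies the parts are taxa. Most taxa are absent from a given sample, and a few often carry most of its mass. *Amalgamation*, which replaces groups of parts by their totals (Aitchison, 1982), suits such data because its output is again an interpretable composition.

Park et al. (2023) combined amalgamation with sufficient dimension reduction (SDR). They keep a few parts, pool the rest, and choose the retained parts by minimizing the trace of a conditional covariance operator. They left the search over *all* amalgamations as an open direction. Their consistency theorem concerns a global minimizer in fixed dimension, and it does not say whether such a minimizer can be computed.

There is reason to expect the full search to be intractable. A response that depends on $m$ group totals follows a multi-index model. In the known theory of these models, the number of samples needed by efficient algorithms is a power of $d$ determined by the link. That power is unbounded even for a single index, which would rule out a model-free guarantee at any fixed polynomial sample size.

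We show that uneven compositions escape this barrier. For them, the exponent is controlled by the dimension of the reduction alone.

### 1.1. Our Contributions

We give one polynomial-time method and four results about it.

- **All linear reductions (Theorem 6).** Suppose any $m$ parts can dominate a sample, in any proportions. Then the conditional covariance criterion is minimized up to $o(1)$ from $n\gg d^{m/2}$ samples. Nothing is assumed about the reduction, and the link need only be continuous.
- **Exact recovery (Theorem 7).** For sparse compositions such as Dirichlet–multinomial counts, the sufficient partition is recovered exactly. For $m\le3$ this takes $(1+\eta)n^*$ samples, for any fixed $\eta>0$ and an explicit $n^*\asymp d\log d$. For $m\ge4$ it takes $n\gg d^{(m-1)/2}$ samples.
- **Statistical optimality (Theorem 8).** No estimator succeeds with $(1-\eta)n^*$ samples. Hence *no* link has a statistical–computational gap when $m\le3$.
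- **Computational optimality (Theorem 9).** For $m\ge4$, an explicit link hides all dependence from low-degree statistics below $d^{(m-1)/2}$ samples.

The reason for these results is geometric. Since the response sees only totals, anything that distinguishes two parts already shows in samples dominated by $m$ parts. For partitions, one of those $m$ parts can moreover be averaged out.

### 1.2. Related Works

**Data-driven amalgamation.** Quinn & Erb (2020) search over amalgamations with a genetic algorithm, and Li et al. (2023) fuse coefficients in a linear model. The closest work is Park et al. (2025), who relax partitions to column-stochastic matrices and define sufficient amalgamation. They prove consistency of the global minimizer of a kernel criterion in fixed dimension, and compute it by a local method. We adopt their class of reductions.

**Computational theory of index models.** Monotone single-index models can be learned under general designs (Kalai & Sastry, 2009). For arbitrary links and Gaussian covariates, the sample size is governed by the generative exponent or leap, which is unbounded (Damian et al., 2024; 2025). Joshi et al. (2025) and Latourelle-Vigeant & Misiakiewicz (2026) treat spherically symmetric designs. The former observe that the norm of the covariate exposes low-order structure. Abundances play a related role here, and they lower the sample exponent itself.

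**Planted partitions.** Sparse compositions resemble planted constraint satisfaction problems, in which dependence of order $k$ is efficiently detectable from about $d^{k/2}$ constraints (Feldman et al., 2018). We borrow several tools from this area:

- pairing observations that share $k-1$ variables;
- weak regularity (Frieze & Kannan, 1999; Alon & Naor, 2006);
- cut-norm concentration for sparse data (Guédon & Vershynin, 2016);
- likelihood refinement up to a Chernoff–Hellinger threshold (Abbe & Sandon, 2015; Yun & Proutière, 2016; Zhang & Tan, 2021).

What is new is a sharp bound on the order $k$ that holds for all links, and its use under unknown dependent designs.

## 2. Searching over All Amalgamations

Let $X\in\Delta^{d-1}$, and let $Y$ take values in a finite set $\mathcal Y$. A continuous response can be sliced first, and our results then concern the sliced response. We observe $n$ independent copies of $(X,Y)$ from the model
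$$\Pr(Y=y\mid X)=Q_y(AX).\tag{1}$$
Here $A$ is an unknown $m\times d$ matrix with columns $A_j\in\Delta^{m-1}$. The *link* $Q$ is an unknown continuous map from $\Delta^{m-1}$ to probability vectors on $\mathcal Y$. Any $m-1$ linear indices of $X$ can be written as $AX$ after an affine change of coordinates.

We call $A$ an *amalgamation* if $A_j=e_{a(j)}$ for an assignment $a:[d]\to[m]$. Limits are taken as $d\to\infty$ with $m\ge2$, $\mathcal Y$ and $Q$ fixed. The matrix $A$ and the law of $X$ may vary with $d$.

A toy example shows why unevenness matters. Let $X$ be the proportions of $K$ sequencing reads, with $K$ even. Let $Y$ be a noisy version of the parity of the number of reads in a hidden group.

If the reads are independent and uniform, they almost always fall on $K$ different parts. Each sample is then a noisy $K$-XOR equation, and efficient recovery is conjectured to need about $d^{K/2}$ samples (Feldman et al., 2018).

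Now let the reads be Dirichlet–multinomial with parameters of order $1/d$. A constant fraction of samples have one read on a part $j$ and $K-1$ reads on a part $j'$. In these samples, $Y$ noisily reports whether $j$ and $j'$ share a group, and the problem becomes graph clustering. We will see that such a collapse occurs for every link.

## 3. Sufficient Dimension Reduction with Dominant Parts

### 3.1. Conditional Covariance Criterion

Let $W$ be a function of $X$. With the delta kernel on $\mathcal Y$ and a universal kernel for $W$,
$$\mathrm{Tr}(\Sigma_{YY|W})=\mathbb E\|e_Y-\mathbb E[e_Y\mid W]\|^2$$
(Fukumizu et al., 2009). We use only the right-hand side. Its excess over the minimum is
$$\mathcal E(W)=\mathrm{Tr}(\Sigma_{YY|W})-\mathrm{Tr}(\Sigma_{YY|X})=\mathbb E\big\|Q(AX)-\mathbb E[Q(AX)\mid W]\big\|^2.$$
It vanishes exactly when $Y\perp\!\!\!\perp X\mid W$. For an estimated reduction, $\mathcal E$ is computed on a fresh observation.

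### 3.2. Assumptions on the Composition

Fix $K\ge m$. Let $J=(J_1,\dots,J_K)$ list the $K$ largest parts of $X$ in random order, with ties broken at random. Let $P=(X_{J_1},\dots,X_{J_K})$ be their weights. Below, $B$ is a constant.

**Assumption 1 (dominant parts).** With $K=m$, the following hold for all large $d$.

1. $\Pr(J=\mathbf j)\le Bd^{-m}$ for all tuples $\mathbf j$, and $\mathbb EX_j\le B/d$ for all $j$.
2. For every $p\in\Delta^{m-1}$ and $\varepsilon>0$ there is $c>0$ such that, once $d$ is large enough, $\Pr(J=\mathbf j,\ \|P-p\|_\infty<\varepsilon)\ge cd^{-m}$ for all tuples $\mathbf j$ of distinct parts.

The number of nonzero parts is unrestricted. One example is $\mathrm{Dirichlet}(\theta/d,\dots,\theta/d)$, whose ranked parts converge to the Poisson–Dirichlet law (Kingman, 1975). Another is a normalized vector of independent zero-inflated lognormal abundances, with presence probabilities of order $1/d$ and parameters in a compact set. The assumption is preserved under reweighting by any density bounded above and below.

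For exact recovery we use a second assumption. For weights $p$ and labels $c$, write $z(p;c)=\sum_l p_le_{c_l}$. Let $\tau_{bb'}$ be the linear map that moves the mass of coordinate $b$ to coordinate $b'$.

**Assumption 2 (sparse compositions).**

1. The law of $(J,P)$ has a density in $[1/B,B]$ with respect to $\mathrm{Unif}\otimes\Lambda$. Here $\mathrm{Unif}$ is uniform on tuples of distinct parts, and $\Lambda$ is a fixed exchangeable law on $\Delta^{K-1}$.
2. The support $\mathcal W$ of $\Lambda$ is closed under merging: $p\in\mathcal W$ implies $(0,p_1+p_2,p_3,\dots,p_K)\in\mathcal W$.
3. $A$ is an amalgamation, each group has at least $d/B$ parts, and $Q$ is strictly positive.
4. Let $\mathcal Z=\{z(p;c):p\in\mathcal W,\ c\in[m]^K\}$. For all $b\ne b'$, some $z\in\mathcal Z$ has $Q(z)\ne Q(\tau_{bb'}z)$.

Condition 1 implies that $X$ has at most $K$ nonzero parts. The unknown density allows part-specific abundances and patterns of co-occurrence, which may depend on the hidden groups. Condition 4 holds whenever no two groups can be merged without losing sufficiency.

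Conditions 1 and 2 hold for Dirichlet–multinomial proportions with depth $K$ and parameters of order $1/d$. A count vector with $r$ nonzero entries then has probability of order $d^{-r}$, so we may take $\Lambda$ uniform on $\Delta^{K-1}\cap K^{-1}\mathbb Z^K$. Condition 2 is what fails in the hard version of the toy example.

### 3.3. Few Parts Reveal the Reduction

The first lemma says that two columns which are interchangeable in mixtures of $m$ parts are interchangeable in all mixtures.

**Lemma 3.** *Let $\mathcal T\subset\Delta^{m-1}$ be compact, with convex hull $\mathcal H$. Let $L$ be the set of $e\in\mathrm{span}(\mathcal H-\mathcal H)$ such that $Q(z)=Q(z')$ whenever $z,z'\in\mathcal H$ and $z-z'\in\mathbb Re$. Then $L$ is a linear subspace. Suppose that $u,v\in\mathcal T$ satisfy*
$$Q\Big(p_1u+\sum_{l=2}^m p_lw_l\Big)=Q\Big(p_1v+\sum_{l=2}^m p_lw_l\Big)$$
*for all $p\in\Delta^{m-1}$ and $w_2,\dots,w_m\in\mathcal T$. Then $v-u\in L$.*

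For amalgamations we can save one more part. Put
$$\kappa=\max(2,m-1).$$
Write $b\approx b'$ if $Q(z(p;b,c_2,\dots,c_\kappa))=Q(z(p;b',c_2,\dots,c_\kappa))$ for all labels $c_l$ and all $p\in\mathcal W$ that vanish beyond position $\kappa$. This is an equivalence relation. Let $\tau$ be the linear map that moves the mass of each group to a fixed representative of its class, and set $R=Q-Q\circ\tau$.

**Lemma 4.** *Under Assumption 2, $R(z)=0$ for every $z\in\mathcal Z$ with at most $\kappa$ nonzero coordinates. If $b\approx b'$ for some $b\ne b'$, then $m\ge3$ and $R(z)\ne0$ for some $z\in\mathcal Z$ with all coordinates positive.*

On a sample with $m$ parts, the residual $R$ can therefore be nonzero only when the $m$ labels are distinct. Once $m-1$ labels are fixed, at most one value of the last label contributes. Averaging over the last part cannot cancel the signal, even under a dependent design.

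## 4. Proposed Method

The method first pools the $d$ parts into a slowly growing number of *cells*. It then minimizes the conditional covariance criterion over reductions that are constant on cells.

### 4.1. Construction of Cells

Fix an order $k$ with $2\le k\le K$. A *mark* $\xi$ is a function of $(J,P,Y)$ with at most $M$ values. The *context* of an observation is $\omega=(J_2,\dots,J_k,\xi)$. Given two fresh blocks of $N$ observations, indexed by $i$ and $i'$, define
$$\hat G_{jj'}=\frac{d^{k-1}}{N^2}\,\#\{(i,i'):J_{i1}=j,\ J_{i'1}=j',\ \omega_i=\omega_{i'}\}.$$

Write $\|H\|_\square=\max_{s,s'\in\{\pm1\}^d}s^\top Hs'$. Alon & Naor (2006) give a polynomial-time algorithm that finds sign vectors with $s^\top Hs'\ge\alpha\|H\|_\square$, for an absolute constant $\alpha>0$.

A *round* starts from the partition of $[d]$ with one cell and repeats the following $T$ times. Let $\Pi$ be the orthogonal projection onto vectors that are constant on the current cells. Apply the Alon–Naor algorithm to $(I-\Pi)\hat G(I-\Pi)$, and split every cell according to $(s_j,s'_j)$.

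For a function $\varphi$ of the context, define its *profile*
$$f_\varphi(j)=d\,\mathbb E[\varphi(\omega)1\{J_1=j\}].$$
A *cell pair* $(j,j')$ consists of a uniform $j\in[d]$ and a uniform $j'$ in the final cell of $j$.

**Proposition 5.** *Suppose $\Pr((J_1,\dots,J_k)=\mathbf j)\le B_0d^{-k}$ for all $\mathbf j$, and $N\ge d^{k/2}$. Then, for a constant $C$ depending only on $B_0$,*
$$\mathbb E\sup_{|\varphi|\le1}\mathbb E_{j,j'}\big(f_\varphi(j)-f_\varphi(j')\big)^2\le C\Big(\frac MT+M\sqrt{d^{k/2}/N}\Big)^{1/2}.$$

The supremum includes functions $\varphi$ that depend on the unknown $A$ and $Q$. This is why the algorithm needs no knowledge of either.

### 4.2. Amalgamation Algorithm

The inputs are $m$, $K$, $k$ and the data. For a resolution $h$, let $[v]=(\lfloor hv_l\rfloor)_l$ denote the grid box of a vector $v$.

**Step 1.** Run a round with mark $([P],Y)$. Then run a second round with mark
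$$([P],\ Y,\ \text{first-round cell of }J_m).$$
Each round uses fresh blocks and $T=hM$. Keep the cells of the second round.

**Step 2.** A *candidate* is an $m\times d$ matrix $A'$ whose columns are constant on cells. In the *soft* version, the columns lie in $\Delta^{m-1}\cap h^{-1}\mathbb Z^m$. In the *hard* version, they are vertices. On a fifth block, let $\hat q_{\beta y}(A')$ be the frequency of $\{[A'X]=\beta,\ Y=y\}$, and put $\hat q_\beta=\sum_y\hat q_{\beta y}$. By enumeration, find the candidate $\hat A$ that minimizes the empirical trace
$$\Psi(\hat q)=1-\sum_{\beta,y}\hat q_{\beta y}^2/\hat q_\beta,\qquad 0/0:=0.$$

**Step 3 (hard version only).** With $\sigma=N^{-1/3}$ and $\hat q=\hat q(\hat A)$, set
$$\hat Q_y(z)=\frac{\hat q_{[z]y}+\sigma}{\hat q_{[z]}+|\mathcal Y|\sigma}.$$
Let $\hat A^{j\to b}$ be $\hat A$ with column $j$ replaced by $e_b$. Assign each part $j$ to the label $b$ that maximizes $\sum_i\log\hat Q_{Y_i}(\hat A^{j\to b}X_i)$, summed over the remaining observations.

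**Tuning.** Put $\lambda=\min(\log d,\ n/d^{k/2})$ and $N=\lfloor n/\sqrt\lambda\rfloor$. Let $\Gamma(h)\ge h$ be an explicit increasing bound on both values of $M$ and on the number of triples $(A',\beta,y)$. It depends only on $h,m,K,|\mathcal Y|$. Take the largest integer $h$ with $\Gamma(h)\le\lambda^{1/8}$.

If $\lambda\to\infty$, then $h\to\infty$ and Steps 1 and 2 use $o(n)$ observations. The running time is polynomial in $n$ and $d$.

### 4.3. SDR and Exact Recovery

**Theorem 6.** *Under model (1) and Assumption 1, run the soft version with $k=K=m$. If $n/d^{m/2}\to\infty$, then*
$$\mathrm{Tr}(\Sigma_{YY|\hat AX})-\mathrm{Tr}(\Sigma_{YY|X})\to0\quad\text{in probability}.$$

In particular, $n\gg d$ samples suffice for every continuous single-index model on such compositions.

To state the threshold for exact recovery, define the information about part $j$ as
$$I_j=\min_{b\ne b'}\ \max_{0\le t\le1}\Big\{1-\mathbb E\sum_yQ_y(A^{j\to b}X)^{1-t}\,Q_y(A^{j\to b'}X)^t\Big\}.$$
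Let $n^*$ be the solution of $\sum_{j}e^{-n^*I_j}=1$.

**Theorem 7.** *Under model (1) and Assumption 2, $I_j\asymp1/d$ uniformly in $j$, and hence $n^*\asymp d\log d$. Run the hard version with $k=\kappa$. It returns $a$ exactly, up to renaming the groups, with probability tending to one in each of the following cases:*

1. *$m\le3$ and $n\ge(1+\eta)n^*$ for a fixed $\eta>0$;*
2. *$m\ge4$ and $n/d^{(m-1)/2}\to\infty$.*

## 5. Optimality

### 5.1. Statistical Threshold

The next theorem shows that $n^*$ is the local minimax threshold for $m\le 3$, and a lower bound for every $m$.

**Theorem 8.** *Let $a$ satisfy Assumption 2. There is a prior on assignments that differ from $a$ in at most $d/\log^2d$ parts, all with threshold $(1+o(1))n^*$, such that the following holds. If $n\le(1-\eta)n^*$ for a fixed $\eta\in(0,1)$, every estimator recovers the partition with probability tending to zero. This remains true if the estimator knows the link, the law of $X$ and the prior.*

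### 5.2. Computational Threshold

Let $(J,P)\sim\mathrm{Unif}\otimes\Lambda$, where $\mathcal W$ is closed under merging and $\mathcal Z$ contains a point with distinct coordinates. Let $\mathcal Y=\{\pm1\}$ and take the Vandermonde link
$$Q_y(z)=\tfrac12\big(1+\tfrac12yV(z)\big),\qquad V(z)=\prod_{b<b'}(z_b-z_{b'}).$$
Under $\mathsf P_1$, the labels $a(j)$ are independent and uniform, and the $n$ observations follow (1). Under $\mathsf P_0$, the responses are fair signs independent of the compositions.

**Theorem 9.** *Let $m\ge4$. Under $\mathsf P_1$, Assumption 2 holds with $B=2m$ with probability tending to one. Let $f$ be a polynomial of degree at most $D$ in $Y_1,\dots,Y_n$, whose coefficients are arbitrary square-integrable functions of $X_1,\dots,X_n$. If $nD^{(m-3)/2}=o(d^{(m-1)/2})$, then, uniformly over such $f$,*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}.$$

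Thus at $n=d^{(m-1)/2-\eta}$, statistics whose degree is a small power of $d$ cannot even detect that $Y$ depends on $X$. A nearly correct partition would detect this, by correlating $Y$ with $V(\hat AX)$ on fresh data. Such bounds are the usual evidence for computational hardness (Kunisky et al., 2019), but they do not cover all algorithms.

A reduction covers all algorithms, with a smaller exponent. Let $m=2r$ and hide random signs $x_1,\dots,x_{d/r}$. Put the part $(l,i)\in[r]\times[d/r]$ in the group $(l,x_i)$. Draw $r$ uniform distinct parts with uniform weights, and let
$$\mathbb E[Y\mid AX=z]=\tfrac12\prod_{l=1}^r(z_{l,+}-z_{l,-}).$$
If the $r$ parts have distinct values of $l$, the observation can be simulated from one noisy $r$-XOR equation, by keeping its sign with probability equal to the product of the $r$ weights and randomizing it otherwise. If not, $Y$ is a fair sign. Under the conjectured hardness of noisy XOR, every polynomial-time method therefore needs $d^{m/4-o(1)}$ samples.

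## 6. Conclusion and Future Works

For uneven compositions, the search over all amalgamations can be carried out in polynomial time, with a sample exponent that does not depend on the link. Under Assumption 2, reductions to a ternary diagram cost no more samples than information theory requires. A low-degree barrier first appears at four groups.

The results are asymptotic, and they require more samples than parts. Convergence may be slow, because it depends on how often a few parts dominate a sample. Our tuning is chosen for the proofs and is not a practical recommendation.

Two questions remain open. The first is whether the exponent $m/2$ for general linear reductions can be lowered to $(m-1)/2$ when $m\ge3$. The second is the exact recovery threshold when the number of nonzero parts grows with $d$.

## References

Abbe, E. and Sandon, C. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.

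Aitchison, J. The statistical analysis of compositional data. *J. R. Stat. Soc. B*, 44(2), 1982.

Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35(4), 2006.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

Damian, A., Lee, J. D., and Bruna, J. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

Feldman, V., Perkins, W., and Vempala, S. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 47(4), 2018.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

Fukumizu, K., Bach, F. R., and Jordan, M. I. Kernel dimension reduction in regression. *Ann. Statist.*, 37(4), 2009.

Guédon, O. and Vershynin, R. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 165, 2016.

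Joshi, N., Koubbi, H., Misiakiewicz, T., and Srebro, N. Learning single-index models via harmonic decomposition. arXiv:2506.09887, 2025.

Kalai, A. T. and Sastry, R. The Isotron algorithm: High-dimensional isotonic regression. *COLT*, 2009.

Kingman, J. F. C. Random discrete distributions. *J. R. Stat. Soc. B*, 37(1), 1975.

Kunisky, D., Wein, A. S., and Bandeira, A. S. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

Latourelle-Vigeant, H. and Misiakiewicz, T. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959, 2026.

Li, G., Li, Y., and Chen, K. It's all relative: Regression analysis with compositional predictors. *Biometrics*, 79(2), 2023.

Park, J., Ahn, J., and Park, C. Kernel sufficient dimension reduction and variable selection for compositional data via amalgamation. *ICML*, 2023.

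Park, J., Park, C., and Ahn, J. Geometry-preserving and interpretable dimension reduction for compositional data. arXiv:2509.05563, 2025.

Quinn, T. P. and Erb, I. Amalgams: Data-driven amalgamation for the dimensionality reduction of compositional data. *NAR Genom. Bioinform.*, 2(4), 2020.

Yun, S.-Y. and Proutière, A. Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*, 2016.

Zhang, Q. and Tan, V. Y. F. Exact recovery in the general hypergraph stochastic block model. arXiv:2105.04770, 2021.

## Appendix

## A. Proof of Results

Constants do not depend on $d$. Limits of data-dependent quantities are in probability.

### A.1. Proof of Lemma 3

Every segment in $\mathcal H$ is a limit of parallel segments in the relative interior $\mathrm{ri}\,\mathcal H$. By continuity, $e\in L$ as soon as $Q$ is constant on every segment of $\mathrm{ri}\,\mathcal H$ parallel to $e$. If $e,e'\in L$, then $Q$ is locally constant along $e+e'$ in $\mathrm{ri}\,\mathcal H$. Hence $e+e'\in L$, and $L$ is a subspace.

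Let $e=v-u\neq0$ and fix $z\in\mathrm{ri}\,\mathcal H$. By compactness there is a largest $s\ge0$ such that $z^*=z+se$ lies in $\mathcal H$ and $Q(z^*)=Q(z)$.

Suppose $z^*\in\mathrm{ri}\,\mathcal H$. Extending the ray from $u$ through $z^*$ gives $z^*=tu+(1-t)w$, with $t>0$ and $w$ on the relative boundary. (If $z^*=u$, take $t=1$ and any such $w$.) The point $w$ lies in a face of dimension at most $m-2$. By Carathéodory's theorem, it is a convex combination of $m-1$ points of $\mathcal T$. The hypothesis now gives
$$Q(z^*+te)=Q(tv+(1-t)w)=Q(z^*),$$
which contradicts the maximality of $s$.

So $z^*$ is the forward endpoint of the chord through $z$. All points of $\mathrm{ri}\,\mathcal H$ on this chord share that endpoint, so they share the value of $Q$. Therefore $e\in L$. ∎

### A.2. Proof of Lemma 4

Let $z=z(p;c)\in\mathcal Z$. Merging weights that carry equal labels, and using exchangeability, gives the following fact.

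> **(F)** The nonzero coordinates of $z$, in any order and padded with zeros, form a point of $\mathcal W$.

Suppose $z$ has at most $\kappa$ nonzero coordinates, and represent it as in (F). Replace the labels by their class representatives one at a time, each time permuting the relevant weight into the first position. No step changes $Q$, so $R(z)=0$.

Now let $b\approx b'$ be distinct, and take $z$ from condition 4. The point $\tau_{bb'}z\in\mathcal Z$ has at most $m-1\le\kappa$ nonzero coordinates, and $\tau\tau_{bb'}=\tau$. Hence
$$Q(\tau z)=Q(\tau_{bb'}z)\ne Q(z).$$
So $R(z)\ne0$, and $z$ has more than $\kappa$ nonzero coordinates. This forces $m\ge3$ and makes all coordinates positive. ∎

### A.3. Proof of Proposition 5

Put $d_0=d^{k-1}$, let $F_{j\omega}$ be the probability that $J_1=j$ and the context equals $\omega$, and set $G=d_0FF^\top$. The entries of $F$ are at most $B_0d^{-k}$ and sum to one. Consequently:

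- $d\,\mathrm{Tr}\,G\le B_0$;
- each context has probability at most $B_0/d_0$;
- $|f_\varphi|\le B_0$ whenever $|\varphi|\le 1$.

**Sampling error.** Let $\hat F,\hat F'$ be the empirical versions of $F$ in the two blocks. Then
$$\hat G-G=d_0(\hat F-F)\hat F'^\top+d_0F(\hat F'-F)^\top.$$
Condition on the second block. Then $s^\top(\hat F-F)\hat F'^\top s'$ is a centered average of $N$ independent terms. The $i$th uncentered term is bounded in absolute value by $\hat\pi(\omega_i)$, where $\hat\pi$ gives the context frequencies in the second block. Moreover,
$$\mathbb E\,\hat\pi(\omega_i)^2\le \frac{B_0}{d_0N}+\frac{B_0^2}{d_0^2}.$$
By symmetrization and the sub-Gaussian maximal inequality over the $4^d$ pairs $(s,s')$, the expected maximum is at most $C(d\,\mathbb E\hat\pi(\omega_i)^2/N)^{1/2}$. The second term is handled in the same way, with envelope $B_0/d_0$. Hence $\delta=\|\hat G-G\|_\square$ satisfies
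$$\mathbb E\delta\le C\big(d^k/N^2+d/N\big)^{1/2}\le C'\big(d^{k/2}/N\big)^{1/2}.$$

**Energy increment.** Let $\Pi_t$ be the projection after $t$ splits, and put $g_t=\|(I-\Pi_t)G(I-\Pi_t)\|_\square$. The map $I-\Pi_t$ sends $[-1,1]^d$ into $[-2,2]^d$. So replacing $G$ by $\hat G$ changes $s^\top(I-\Pi_t)G(I-\Pi_t)s'$ by at most $4\delta$, for any sign vectors.

For the chosen signs, the vectors $x=(I-\Pi_t)s$ and $x'=(I-\Pi_t)s'$ lie in the range of $\Pi_{t+1}-\Pi_t$ and have norm at most $\sqrt d$. Since $G\succeq0$,
$$\alpha g_t-8\delta\le x^\top Gx'\le d\,\mathrm{Tr}\big((\Pi_{t+1}-\Pi_t)G\big).$$
The right-hand sides sum to at most $B_0$. So some $t<T$ has $g_t\le(B_0/T+8\delta)/\alpha$.

**Profiles.** We have $f_\varphi=dF\varphi$ and $\|\varphi\|^2\le d_0M$. For this $t$,
$$\frac1d\|(I-\Pi_t)f_\varphi\|^2=f_\varphi^\top(I-\Pi_t)F\varphi\le\sqrt{d_0M}\,\|F^\top(I-\Pi_t)f_\varphi\|\le B_0\sqrt{Mg_t}.$$
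The left side can only decrease when $\Pi_t$ is replaced by $\Pi_T$. Finally,
$$\mathbb E_{j,j'}(f_\varphi(j)-f_\varphi(j'))^2=\frac2d\|(I-\Pi_T)f_\varphi\|^2.$$
Taking expectations and applying Jensen's inequality completes the proof. ∎

### A.4. Two Consequences of the Tuning

Under either assumption, Proposition 5 applies to both rounds with $B_0=2B$. For the second round it applies conditionally on the first. When $\lambda\to\infty$, its bound is $O((1/h+\lambda^{-1/8})^{1/2})\to0$. Markov's inequality gives the following.

> **(S)** Let $S,S'\subset[d]$, and let $\gamma>0$ be fixed. Suppose that, with probability tending to one, some $|\varphi|\le1$ has $\min_Sf_\varphi-\max_{S'}f_\varphi\ge\gamma$. Then a cell pair of that round satisfies $\Pr(j\in S,\ j'\in S')\to0$.

Every $\varphi$ available in the first round is also available in the second.

Given $p$ and $\varepsilon$, let $U$ be the union of the grid boxes that meet the sup-norm ball of radius $\varepsilon$ around $p$. The event $\{P\in U\}$ is determined by the mark. For large $h$, the set $U$ lies between the balls of radii $\varepsilon$ and $2\varepsilon$.

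Next consider Step 2, and let $q_{\beta y}(A')$ be the population frequencies. There are at most $\Gamma(h)\le\log d$ triples, and $N\ge d$ for large $d$. Hence
$$\sum_{A',\beta,y}|\hat q_{\beta y}(A')-q_{\beta y}(A')|=O_P\big(\Gamma(h)N^{-1/2}\big)=o_P(\sigma).\tag{2}$$
The function $\Psi$ is $2$-Lipschitz in $\ell_1$, and $\Psi(q(A'))=\mathrm{Tr}(\Sigma_{YY|[A'X]})$. So $\hat A$ minimizes $\mathcal E([A'X])$ over candidates, up to $o_P(1)$. By uniform continuity, $Q(A'X)$ is within $o(1)$ of a function of $[A'X]$. This proves the following.

> **(M)** If some candidate $A^\circ$ has $\mathbb E\|Q(AX)-Q(A^\circ X)\|^2\to0$, then $\mathcal E(\hat AX)\le\mathcal E([\hat AX])\to0$.

### A.5. Proof of Theorem 6

It suffices to prove the claim along subsequences on which the empirical law $\nu_d$ of the columns converges weakly to some $\nu$. Let $\mathcal T=\mathrm{supp}\,\nu$, and take $\mathcal H$ and $L$ from Lemma 3. Write $O(w)$ for the open ball of radius $\varepsilon$ around $w$.

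**Separating two columns.** Let $u,v\in\mathcal T$ with $v-u\notin L$. Lemma 3 gives $p$ and $w_2,\dots,w_m\in\mathcal T$ at which the two probability vectors differ. So there are $y$ and $\theta$ with
$$Q_y\Big(p_1u+\sum_{l\ge2}p_lw_l\Big)>\theta>Q_y\Big(p_1v+\sum_{l\ge2}p_lw_l\Big).$$
Define
$$E=\{P\in U,\ A_{J_l}\in O(w_l)\text{ for }2\le l\le m\},\qquad\varphi=1_E\,(1\{Y=y\}-\theta).$$
On $E$, the parts outside $J$ carry mass at most $2m\varepsilon$. For a small fixed $\varepsilon$, there is therefore $\gamma_0>0$ such that, on $E$:

- $Q_y(AX)\ge\theta+\gamma_0$ if $A_{J_1}\in O(u)$;
- $Q_y(AX)\le\theta-\gamma_0$ if $A_{J_1}\in O(v)$.

Since $\liminf\nu_d(O(w_l))>0$, Assumption 1 bounds $d\Pr(E,\ J_1=j)$ below by a positive constant, uniformly in $j$. By (S), a cell pair satisfies $\Pr(A_j\in O(u),\ A_{j'}\in O(v))\to0$.

**Compactness.** Fix $\eta>0$. Finitely many such products $O(u)\times O(v)$ cover the compact set $\{(u,v)\in\mathcal T^2:\mathrm{dist}(u-v,L)\ge\eta\}$. Together with $\{\mathrm{dist}(u-v,L)<\eta\}$, they cover a neighborhood of $\mathcal T^2$. Both $A_j$ and $A_{j'}$ have law $\nu_d$, so the pair lies in this neighborhood with probability tending to one. As $\eta$ is arbitrary,
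$$\mathbb E_{j,j'}\,\mathrm{dist}(A_j-A_{j'},L)\to0.$$

**A good candidate.** Let $\bar A_j$ be the average column in the cell of $j$. The distances to $L$ and to $\mathcal H$ are convex functions. So the averages over $j$ of
$$\mathrm{dist}(A_j-\bar A_j,L),\qquad\mathrm{dist}(A_j,\mathcal H),\qquad\mathrm{dist}(\bar A_j,\mathcal H)$$
tend to zero. By convexity again and $\mathbb EX_j\le B/d$, so do the expectations of $\mathrm{dist}(AX-\bar AX,L)$, $\mathrm{dist}(AX,\mathcal H)$ and $\mathrm{dist}(\bar AX,\mathcal H)$.

The continuous function $\|Q(z)-Q(z')\|^2$ vanishes when $z,z'\in\mathcal H$ and $z-z'\in L$. By compactness, $\mathbb E\|Q(AX)-Q(\bar AX)\|^2\to0$. Rounding the columns of $\bar A$ to the grid gives a candidate with the same property, and (M) finishes the proof. ∎

### A.6. Proof of Theorem 7

**Size of $I_j$.** By condition 4 and (F), for each $b\ne b'$ there are $p\in\mathcal W$ and labels $c_2,\dots,c_K$ such that changing the first label from $b$ to $b'$ changes $Q$. By continuity,
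$$\int\big\|Q(z(p;b,c_2,\dots,c_K))-Q(z(p;b',c_2,\dots,c_K))\big\|^2\,d\Lambda(p)>0.\tag{3}$$
Take $t=1/2$ in the definition of $I_j$, which gives a squared Hellinger distance. Restrict to the event that $J_1=j$ and the other labels are $c_2,\dots,c_K$. Conditions 1 and 3 then give $I_j\ge c/d$. Also $I_j\le\Pr(j\in J)\le BK/d$.

Thus $n^*\asymp d\log d$, and $\lambda\to\infty$ in both cases of the theorem.

**Separating inequivalent groups.** Let $b\not\approx b'$. There are $p\in\mathcal W$ vanishing beyond position $\kappa$, labels $c_l$, a value $y$ and a level $\theta$ with
$$Q_y(z(p;b,c_2,\dots,c_\kappa))>\theta>Q_y(z(p;b',c_2,\dots,c_\kappa)).$$
Take
$$\varphi=1\{P\in U,\ a(J_l)=c_l\text{ for }2\le l\le\kappa\}\,(1\{Y=y\}-\theta).$$
For a small fixed $\varepsilon$, its profile is at least $\gamma$ on group $b$ and at most $-\gamma$ on group $b'$, for some $\gamma>0$. By (S), in both rounds a cell pair has inequivalent labels with probability tending to zero.

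This probability bounds the fraction of parts outside the most frequent class of their cell. So the first-round cell determines the $\approx$-class of all but $o_P(d)$ parts.

**Separating equivalent groups.** Let $b\approx b'$ be distinct. By Lemma 4, $m\ge3$ and $\kappa=m-1$, and some $z\in\mathcal Z$ with positive coordinates has $R(z)\ne0$. The entries of $R(z)$ sum to zero, so $R_y(z)>0$ for some $y$.

List the groups as $c_1=b,\ c_2=b',\ c_3,\dots,c_m$. Let $p=(z_{c_1},\dots,z_{c_m},0,\dots,0)$, which lies in $\mathcal W$ by (F). Define
$$E=\{P\in U,\ a(J_l)=c_l\text{ for }2\le l\le m-1\},$$
$$\theta(c)=Q_y\big(\tau z(p;c_1,\dots,c_{m-1},c)\big),\qquad \varphi^*=1_E\,\big(1\{Y=y\}-\theta(a(J_m))\big).$$
Suppose $E$ holds and $a(J_1)\in\{b,b'\}$. Since $\tau e_b=\tau e_{b'}$, the mean of $\varphi^*$ given $(J,P)$ is within $\zeta(\varepsilon)$ of
$$R_y\big(z(p;a(J_1),c_2,\dots,c_{m-1},a(J_m))\big),$$
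where $\zeta(\varepsilon)\to0$ as $\varepsilon\to0$. This value is $R_y(z)$ if $(a(J_1),a(J_m))=(b,c_m)$. In every other case a label is repeated, so the value is zero by Lemma 4.

Conditions 1 and 3 therefore give a constant $\gamma_1>0$, independent of $\varepsilon$, such that
$$d\,\mathbb E[\varphi^*1\{J_1=j\}]\ \begin{cases}\ge\Lambda(U)\big(\gamma_1R_y(z)-B\zeta(\varepsilon)\big),&a(j)=b,\\ \le\Lambda(U)\,B\zeta(\varepsilon),&a(j)=b'.\end{cases}$$
For a small fixed $\varepsilon$, the gap between these bounds is at least a positive constant.

The function $\varphi^*$ is not yet a function of the context. However, $\theta(a(J_m))$ depends only on the class of $a(J_m)$. Replace this class by the most frequent class in the first-round cell of $J_m$. The result is a function of the second-round context. By condition 1, the replacement changes the displayed expectations by $o_P(1)$, uniformly in $j$. So (S) applies to the groups $b$ and $b'$ in the second round.

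**Step 2 is almost exact.** We have shown that a second-round cell pair has $a(j)\ne a(j')$ with probability tending to zero. Let $A^\circ$ give each cell its most frequent label. It mislabels $o_P(d)$ parts, so $\Pr(A^\circ X\ne AX)\to0$. By (M), $\mathcal E([\hat AX])\to0$.

Let $\hat a$ be the assignment of $\hat A$. Draw independent pairs $(j_l,j_l')$, $l\le K$, where $j_l$ is uniform on $[d]$ and $j'_l$ is uniform in the $\hat a$-group of $j_l$. Draw $p\sim\Lambda$ independently. The two resulting compositions have the same image under $\hat A$. Each has law $\mathrm{Unif}\otimes\Lambda$ up to $O(1/d)$ in total variation. By condition 1 and the triangle inequality,
$$\mathbb E\big\|Q(z(p;a(j_1),\dots,a(j_K)))-Q(z(p;a(j'_1),\dots,a(j'_K)))\big\|^2\le4B\,\mathcal E(\hat AX)+O(1/d).$$
By Jensen's inequality, $\Pr(a(j_l)=a(j'_l)=c)\ge B^{-2}$ for every label $c$. With (3), the left side is therefore at least a constant times $\Pr(a(j_1)=b,\ a(j_1')=b')$, for each $b\ne b'$. These probabilities must tend to zero.

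So all but $o_P(d)$ parts carry the most frequent true label of their $\hat a$-group. There are $m$ true groups of size at least $d/B$, and at most $m$ estimated groups. Hence, after renaming, $\hat a=a$ outside $o_P(d)$ parts.

**The link estimate.** Let $q_0=\min_{y,z}Q_y(z)>0$, so that $q_{\beta y}\ge q_0q_\beta$. By (2), with probability tending to one,
$$\hat Q\ge q_0/4\qquad\text{and}\qquad|q_\beta\hat Q_y(z)-q_{\beta y}|=O(\sigma)\ \text{ whenever }[z]=\beta.$$
Sum over the at most $\Gamma(h)$ pairs $(\beta,y)$ and use $\mathcal E([\hat AX])\to0$. This gives $\mathbb E\|\hat Q(\hat AX)-Q(AX)\|\to0$. Since $\hat AX=AX$ with probability tending to one, conditions 1 and 3 yield
$$\max_{c\in[m]^K}\int\|\hat Q(z(p;c))-Q(z(p;c))\|\,d\Lambda(p)\to0.\tag{4}$$

**Step 3 is exact.** Condition on the first five blocks. For $b\ne a(j)$ and $t\in[0,1]$, compare
$$\Big(\frac{\hat Q_Y(\hat A^{j\to b}X)}{\hat Q_Y(\hat A^{j\to a(j)}X)}\Big)^t\qquad\text{with}\qquad\Big(\frac{Q_Y(A^{j\to b}X)}{Q_Y(AX)}\Big)^t.$$
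Both are bounded, and both equal one unless $j\in J$. The probability that $J$ contains $j$ and some other mislabeled part is $o_P(1/d)$. With (4) and condition 1, the two expectations therefore differ by $o_P(1/d)$, uniformly in $j$, $b$ and $t$. For the best $t$, the second expectation is at most $1-I_j$.

Step 3 uses $(1-o(1))n$ observations, and $n\ge(1+\eta)n^*$ for large $d$ in both cases. Chernoff's bound and a union bound give an error probability of at most
$$(m-1)\sum_je^{-(1-o_P(1))nI_j}.$$
With probability tending to one, this is at most $(m-1)\exp(-\tfrac\eta2n^*\min_jI_j)$, which tends to zero. ∎

### A.7. Proof of Theorem 8

**The prior.** Let $S$ consist of the $\lfloor d/\log^2d\rfloor$ parts with the smallest $I_j$. Then $\sum_{j\in S}e^{-n^*I_j}\ge|S|/d$. Keep the labels outside $S$. For each $j\in S$, choose its label independently and uniformly from a pair that attains the minimum in $I_j$.

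The quantity $I_j$ does not involve the label of $j$. The other changes alter it by at most the probability that $J$ contains $j$ and another part of $S$, which is $O(|S|/d^2)=o(1/d)$. So all these assignments have threshold $(1+o(1))n^*$. Every group has parts outside $S$, so recovering the partition means recovering all labels in $S$.

**Reduction to independent tests.** Give the estimator a Poisson number of observations $(J,P,Y)$, with mean $n_1=(1-\eta/2)n^*$. This number exceeds $n$ with probability tending to one.

Call $j\in S$ *isolated* if no observed $J$ contains both $j$ and another part of $S$. Each $j\in S$ fails to be isolated with probability $O(n_1|S|/d^2)=o(1)$. Reveal the labels of the parts that are not isolated.

For $j\in S$, the observations with $J\cap S=\{j\}$ form a Poisson process whose law depends only on the label of $j$. These processes and their labels are independent over $j$, and independent of the set of isolated parts. Let $\epsilon_j$ be the Bayes error for the label of $j$ based on its process. The success probability is at most
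$$\mathbb E\prod_{j\text{ isolated}}(1-\epsilon_j).$$

**One test.** The two possible laws $\mathsf P,\mathsf P'$ have intensities $n_1\mu,n_1\mu'$. The measures $\mu,\mu'$ have equal mass $O(1/d)$ and a bounded log-density ratio. The function
$$\psi(t)=\int(\mu-\mu^{1-t}\mu'^{\,t})$$
is concave, vanishes at $0$ and $1$, and is at most $I_j$. Choose $t\in(0,1)$ with $\psi'(t)=0$.

Let $\ell=\log(d\mathsf P'/d\mathsf P)$, and let $\mathbb E_t$ refer to the Poisson process with intensity $n_1\mu^{1-t}\mu'^{\,t}$. Then $\mathbb E_t\ell=-n_1\psi'(t)=0$ and $\mathbb E_t\ell^2=O(\log d)$. By Jensen's inequality,
$$2\epsilon_j=\int\min(d\mathsf P,d\mathsf P')\ge e^{-n_1\psi(t)}\,\mathbb E_te^{-|\ell|}\ge e^{-n_1I_j-O(\sqrt{\log d})}.$$

**Conclusion.** Since $n^*I_j\ge c\log d$,
$$\sum_{j\in S}\epsilon_j\ge d^{c\eta/2-o(1)}\,|S|/d\to\infty.$$
By Markov's inequality, the isolated parts carry at least half of this sum with probability tending to one. So the success probability tends to zero. ∎

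### A.8. Proof of Theorem 9

**The assumption holds.** Conditions 1 and 2 hold by construction, and condition 3 holds by the law of large numbers. For condition 4, take $z\in\mathcal Z$ with distinct coordinates, and swap coordinates $b$ and $b'$ to obtain $z'$. Then $\tau_{bb'}z=\tau_{bb'}z'$, while $V(z')=-V(z)\ne0$. So one of $z,z'$ satisfies the condition.

**Correlation of two assignments.** For independent uniform assignments $a,a'$, put
$$\rho=\tfrac14\,\mathbb E_X[V(AX)V(A'X)].$$
Write the number of parts with labels $(b,b')$ as $N_{bb'}=d(m^{-2}+\Xi_{bb'})$. Let $r_{bb'}(c,c')$ count the positions $l$ with $(c_l,c'_l)=(b,b')$. With $(x)_r$ denoting the falling factorial,
$$\rho=\frac14\sum_{c,c'\in[m]^K}\frac{\prod_{b,b'}(N_{bb'})_{r_{bb'}(c,c')}}{(d)_K}\int V(z(p;c))\,V(z(p;c'))\,d\Lambda(p).$$
This is a formal polynomial in the $m^2$ entries of $\Xi$. It has degree at most $K$ and coefficients bounded uniformly in $d$.

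Because $V$ is alternating, swapping two rows of $\Xi$ changes the sign of this polynomial. A monomial that omits two rows is fixed by swapping them, so its coefficient is zero. Every monomial thus has degree at least $m-1$, and $|\rho|\le C\|\Xi\|_\infty^{m-1}$.

Each $\Xi_{bb'}$ is a centered average of $d$ independent indicators. Hoeffding's inequality gives
$$\mathbb E|\rho|^t\le(Ct/d)^{t(m-1)/2}\qquad\text{for all }t\ge1.$$

**Low-degree norm.** The likelihood ratio of $\mathsf P_1$ to $\mathsf P_0$ is
$$\mathbb E_a\prod_{i=1}^n\big(1+\tfrac12Y_iV(AX_i)\big).$$
Under $\mathsf P_0$, terms that carry different monomials in $Y$ are orthogonal. The terms of degree $t$ have total squared norm $\binom nt\mathbb E\rho^t$. By Cauchy–Schwarz and $\binom nt\le(en/t)^t$,
$$|\mathbb E_1f-\mathbb E_0f|^2\le\mathrm{Var}_0f\sum_{t=1}^D\binom nt\mathbb E\rho^t\le\mathrm{Var}_0f\sum_{t\ge1}\Big(\frac{C'nD^{(m-3)/2}}{d^{(m-1)/2}}\Big)^t.$$
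The last sum tends to zero. ∎
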